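# Needlet estimation in inverse problems and the regularity of the weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NEED-VD procedure of Picard and Kerkyacharian estimates $f$ from $Y_\varepsilon=Kf+\varepsilon\dot W$ by thresholding in a needlet frame built on the SVD basis of $K$. Its rates are known when this basis consists of Jacobi polynomials, but the construction makes sense for any weight. We determine how far these rates extend when the Jacobi weight, with exponents $\alpha\ge\beta>-1/2$, is multiplied by a positive factor of Hölder regularity $\tau>0$ in the angle variable. The singular values are of order $k^{-\nu}$, $\nu\ge0$. The loss and the smoothness $s$ of $f$ are both measured in $\mathbb L_p$, $1<p<\infty$. The answer is given by
$$\Delta=\Big((2\alpha+2)\big|\tfrac12-\tfrac1p\big|-\tau-\tfrac32\Big)_+ .$$
For $s>\Delta$ and the least favourable factor, the rate exponent of NEED-VD is exactly the Jacobi exponent for smoothness $s-\Delta$. The minimax exponent does not depend on the factor, so the loss is due to the method. Sections 1 and 2 give the model and the statistical results. Section 3 proves that the needlet kernels decay at every polynomial order below $\tau+2$. Section 4 constructs a Riesz product for which no order above $\tau+2$ is possible, and derives the lower bound on the risk.

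**Mathematics Subject Classification.** Primary 62G05, 62G20; Secondary 42C05, 42C15.

**Keywords.** Inverse models, needlets, thresholding, orthogonal polynomials, localisation, lower bounds.

## 1. Inverse models with a polynomial SVD basis

Let $\alpha\ge\beta>-1/2$ and $\omega(x)=(1-x)^\alpha(1+x)^\beta$ on $[-1,1]$. Let $h$ be bounded above and below by positive constants, and put $d\gamma=h\omega\,dx$. Norms and scalar products refer to $\gamma$. We write $(e_k)$ for the orthonormal polynomials of $\gamma$, and $\Pi_k$ for the polynomials of degree at most $k$.

Suppose that $K$ has SVD basis $(e_k)$ and singular values $b_k\asymp(1+k)^{-\nu}$, $\nu\ge0$. Observing $Kf$ in white noise amounts to observing
$$Y_k=b_k\langle f,e_k\rangle+\varepsilon Z_k,\qquad k\ge0,$$
with independent standard gaussian $Z_k$. This model makes sense for every $f\in\mathbb L_1$.

**1.1. Regularity of the signal and of the weight.** Let $E_k(f)_p=\inf_{P\in\Pi_k}\|f-P\|_p$. For $1<p<\infty$ and $s>0$, consider
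$$B^s_p=\{f:\ \|f\|_p\le1,\ E_k(f)_p\le(1+k)^{-s}\ \ \forall k\},\qquad R_\varepsilon(\hat f)=\sup_{f\in B_p^s}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}.$$
This is a ball of the Jacobi Besov space $B^s_{p,\infty}$, in its description by approximation (see [5]). Changing $h$ alters the ball and the loss only by constant factors.

For $\tau>0$, let $\mathcal H^\tau$ be the set of continuous $h>0$ on $[-1,1]$ with $E_k(h)_\infty=O(k^{-\tau})$. Equivalently, $h(\cos\theta)$ is positive and belongs to the Hölder–Zygmund class of order $\tau$.

**1.2. NEED-VD.** Fix a $C^\infty$ function $a\ge0$, supported in $[1/2,2]$, with $\sum_{j\ge0}a^2(t/2^j)=1$ for $t\ge1$. **Throughout, $n=2^j$.** Let $\mathbb Z_j$ be the $2n$ nodes of the Gauss quadrature of $\gamma$, with weights $\lambda_\xi$. The needlets are
$$\psi_{j\xi}=\sqrt{\lambda_\xi}\,M_j(\cdot,\xi),\qquad M_j(x,y)=\sum_k a(k/n)e_k(x)e_k(y).$$
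Together with $e_0$, which forms the level $j=-1$, they are a tight frame. We use the same letter for a kernel and its operator.

The coefficient $\beta_{j\xi}=\langle f,\psi_{j\xi}\rangle$ is estimated by $\hat\beta_{j\xi}=\sum_kb_k^{-1}Y_k\langle\psi_{j\xi},e_k\rangle$. The NEED-VD estimator of [10] is
$$\hat f=\sum_{j=-1}^J\sum_{\xi\in\mathbb Z_j}\hat\beta_{j\xi}\,I\{|\hat\beta_{j\xi}|\ge\kappa t_\varepsilon\sigma_j\}\,\psi_{j\xi}.$$
Here $t_\varepsilon=\varepsilon\sqrt{\log1/\varepsilon}$, $\sigma_j\asymp2^{j\nu}$, and $J$ is the largest integer with $2^J\le t_\varepsilon^{-2/(1+2\nu)}$. Put
$$D=2\alpha+2,\qquad\delta=\delta(p)=D\Big(\frac12-\frac1p\Big),\qquad\bar\delta=\max(\delta,\tfrac12),\qquad\mu(s)=\frac{s}{s+\nu+\bar\delta}.$$

**1.3. Known results.** For $h=1$ and $\delta\ne1/2$, Theorem 4.2 of [10], proved in Kerkyacharian et al. [5], gives the rate $\varepsilon^{\mu(s)}$ up to logarithms. Minimax lower bounds in this setting are due to Willer [14]. The upper bound rests on the theorem of Petrushev and Xu [9] that Jacobi needlets decay at every polynomial order.

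Coulhon, Kerkyacharian and Petrushev [2] extended this localisation to spectral decompositions with gaussian heat kernel bounds. For a general $h$, however, the $e_k$ are not the eigenfunctions of a diffusion operator. Badkov [1] showed that a positive Hölder factor does not change the range $|\delta|<1/2$ of mean convergence of the partial sums, so the $M_j$ are bounded in that range. That range does not reach the case $\delta>1/2$, where [10] found a new rate.

The algebraic assumptions of [10, Section 3] and the variance condition (10) of that paper hold for every $h$. Our question is how much regularity has to be added to them.

## 2. NEED-VD in a perturbed Jacobi scenario

Put
$$\rho=\tau+\tfrac32,\qquad\Delta=(|\delta|-\rho)_+.$$

**Theorem 2.1.** *Let $h\in\mathcal H^\tau$, $1<p<\infty$, and let $\kappa$ exceed a constant which does not depend on $s$.*

1. *If $|\delta|<\rho$, then $R_\varepsilon(\hat f)\le Ct_\varepsilon^{\mu(s)}$ for every $s>0$, with an extra factor $(\log1/\varepsilon)^{1/p}$ when $\delta=1/2$.*
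2. *If $|\delta|\ge\rho$, then $R_\varepsilon(\hat f)\le Ct_\varepsilon^{\mu(s')}$ whenever $0<s'<s-\Delta$.*

The main result is that neither the range nor the exponent can be improved.

**Theorem 2.2.** *Given $\alpha,\beta,\tau$ and the window $a$, there is a factor*
$$h(\cos\theta)=\prod_{i\ge1}\big(1+n_i^{-\tau}\cos2N_i\theta\big),\qquad N_i\asymp n_i,\tag{1}$$
*in $\mathcal H^\tau$ with the following properties. Let $\nu\ge0$, $\kappa>0$, and let $1<p<\infty$ satisfy $|\delta|>\rho$.*

1. *If $s\ge\Delta$, then $\limsup_{\varepsilon\to0}\varepsilon^{-\mu(s')}R_\varepsilon(\hat f)=\infty$ for every $s'>s-\Delta$.*
2. *If $p>2$ and $0<s<\Delta$, then $\limsup_{\varepsilon\to0}R_\varepsilon(\hat f)=\infty$.*

The statistical problem itself has not become harder.

**Proposition 2.3.** *For any $h$ as in Section 1, $1<p<\infty$ and $s>0$, every estimator has risk at least $c\varepsilon^{\mu(s)}$ for small $\varepsilon$. A thresholding estimator in a modified polynomial system, which does not use $s$, satisfies the bound of Theorem 2.1(1) without restriction on $\delta$.*

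**Remarks:**

1. The Jacobi exponents persist for all $h\in\mathcal H^\tau$, all $s>0$ and all $1<p<\infty$ if and only if $\tau\ge\alpha-1/2$. No finite regularity suffices for all $\alpha$.
2. Take the parameters of the Wicksell problem, $\alpha=1$, $\beta=0$, $\nu=1/2$, and let $\tau<1/2$. The exponents persist for all $h\in\mathcal H^\tau$ exactly when $\frac8{7+2\tau}\le p\le\frac8{1-2\tau}$.
3. The mechanism is an echo. An oscillation of $h$ at frequency $2N$ reflects polynomials of degree near $N$, so a needlet centred near $1$ acquires a small tail across the interval. Since $\gamma$ gives very little mass to the neighbourhood of $1$, this tail matters when $p$ is far from $2$. $\diamond$

Theorem 2.2 is proved in Section 4. Theorem 2.1 and Proposition 2.3 are proved in the appendices.

## 3. Localisation properties

We write $x=\cos\theta$, $y=\cos\phi$ with $\theta,\phi\in[0,\pi]$, and $d=d(x,y)=|\theta-\phi|$. Let
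$$W(x)=W_n(x)=(\theta+1/n)^{-\alpha-1/2}(\pi-\theta+1/n)^{-\beta-1/2}.$$
The letter $A$ denotes an arbitrarily large integer. Constants and auxiliary functions may depend on it, and intermediate steps are applied with a larger $A$ when necessary.

**Theorem 3.1.** *If $h\in\mathcal H^\tau$ and $0<\tau'<\tau$, then*
$$|M_j(x,y)|\le CnW(x)W(y)\Big[\frac1{(1+nd)^A}+\frac{n^{-\tau'}}{(1+nd)^2}\Big].\tag{2}$$
*In particular, $|M_j(x,y)|\le CnW(x)W(y)(1+nd)^{-k}$ for every $k<\tau+2$. For the factor (1), this last bound fails for every $k>\tau+2$.*

As in Bernstein's method for the asymptotics of orthogonal polynomials (see [12, Chapter 12] and [3]), we first replace $h$ by an approximant and then treat the remainder as a perturbation. The additional point is to keep track of the oscillation in the degree $k$.

**3.1. Polynomial tools.** Here $h$ need only be bounded above and below. Let $S_k(x,y)=\sum_{l\le k}e_l(x)e_l(y)$. We have
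$$S_n(x,x)\asymp nW(x)^2\le Cn^D,\qquad d\gamma\le CW^{-2}d\theta,\qquad \frac{W(x)}{W(y)}\le C(1+nd)^{\alpha+1/2},\tag{3}$$
for all integers $n\ge1$. The first estimate is classical for $h=1$ [8]. It extends to $h\asymp1$ because $S_n(x,x)=\max_{P\in\Pi_n}P(x)^2/\|P\|_2^2$.

Following an idea of Mhaskar and Prestin [7], we multiply this kernel by a fast decreasing polynomial. For $m\ge1$, let $l=1+\lfloor m/2A\rfloor$ and $\varphi(t)=\big(\frac{\sin(lt/2)}{l\sin(t/2)}\big)^{2A}$. Put
$$\Phi_m(x,y)=1-(1-\varphi(\theta-\phi))(1-\varphi(\theta+\phi)),\qquad U_m(x,y)=S_{2m}(x,y)\Phi_m(x,y).$$
Then $\Phi_m$ is a symmetric polynomial of degree at most $m$ in each variable. It satisfies $\Phi_m(x,x)=1$ and $0\le\Phi_m\le\min(1,C(1+md)^{-A})$. Hence $U_m$ is symmetric, has degree at most $3m$, reproduces $\Pi_m$, and
$$|U_m(x,y)|\le CmW_m(x)W_m(y)(1+md)^{-A}.\tag{4}$$
By (3), $\int|U_m(x,y)|d\gamma(y)\le C$ and $|U_m|\le Cm^D$. So the $U_m$ are uniformly bounded on every $\mathbb L_p$, $1\le p\le\infty$, and
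$$\|P\|_{p_2}\le Cm^{D(1/p_1-1/p_2)}\|P\|_{p_1},\qquad P\in\Pi_m,\quad 1\le p_1\le p_2\le\infty.\tag{5}$$

The Gauss weights satisfy $\lambda_\xi=S_{2n-1}(\xi,\xi)^{-1}\asymp(nW(\xi)^2)^{-1}$. Apply the quadrature to $\Phi_n(x,\cdot)$, which exceeds $1/2$ for $nd\le c$ and has integral $O(1/(nW(x)^2))$. It follows that an arc of length $1/n$ contains $O(1)$ nodes. Thus $\sum_\xi\lambda_\xi|U_m(\xi,y)|\le C$ for $m\asymp n$, and Jensen's inequality gives
$$\sum_\xi\lambda_\xi|P(\xi)|^p\le C\|P\|_p^p\qquad\text{if }\deg P=O(n).\tag{6}$$
We also have
$$\sum_\xi\lambda_\xi^{1-p/2}\le Cn^{p\bar\delta},\qquad\text{with an extra factor }1+\log n\text{ if }\delta=\tfrac12.\tag{7}$$
For $p\le2$ this is Hölder's inequality. For $p>2$, the sum is at most $C\sum_{1\le l\le Cn}(n^{-D}l^{D-1})^{1-p/2}$.

Finally, for fixed $0<t_1<t_2$ and large $n$,
$$S_{\lfloor t_2n\rfloor}(x,x)-S_{\lfloor t_1n\rfloor}(x,x)\ge cnW(x)^2.\tag{8}$$
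Indeed, let $k=\lfloor t_1n\rfloor$, $m=\lfloor t_2n\rfloor-k$ and $P=S_k(x,\cdot)$. Since $P(y)^2\le S_k(y,y)\|P\|_2^2$, (3) shows that at most half of $\|P\|_2^2$ comes from $nd\le c$, if $c$ is small. Elsewhere $\Phi_m\le1-c'$. Therefore $\|P\Phi_m(x,\cdot)\|_2^2\le(1-c'')\|P\|_2^2$, and the extremal property gives $S_{k+m}(x,x)\ge S_k(x,x)/(1-c'')$.

**3.2. The low frequencies of the weight.** Call $B$ a *symbol of size $H$* if $|B^{(r)}|\le CHn^{-r}$ for $r\le A$, on the interval of length $O(n)$ under consideration. Write $|u|_{\mathbb T}$ for the distance from $u$ to $2\pi\mathbb Z$. If the symbol is compactly supported in its interval, summation by parts gives
$$\Big|\sum_ke^{iku}B(k)\Big|\le CnH(1+n|u|_{\mathbb T})^{-A}.\tag{9}$$

The orthonormal Jacobi polynomials $P_k$ satisfy, uniformly in $\theta$ and for $n/8\le k\le5n$,
$$P_k(\cos\theta)=\operatorname{Re}\big(e^{ik\theta}B^0_\theta(k)\big)+O(n^{-A}),\qquad B^0_\theta\text{ of size }W(x).\tag{10}$$
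To see this, we use the expansion of Frenzen and Wong [4]. With $k'=k+(\alpha+\beta+1)/2$, any large $L$, and bounded functions $A_l$, it reads
$$P_k^{(\alpha,\beta)}(\cos\theta)=\frac{\Gamma(k+\alpha+1)}{k!}\Big[\sum_{l<L}A_l(\theta)\frac{\mathrm J_{\alpha+l}(k'\theta)}{k'^{\,l}(k'\theta)^\alpha}+O(k^{-L})\Big],\qquad0\le\theta\le\frac\pi2.$$
Hankel's expansion gives $t^{-\alpha}\mathrm J_{\alpha+l}(t)=\operatorname{Re}(e^{it}s_l(t))$ with $|s_l^{(r)}(t)|\le C(1+t)^{-\alpha-1/2-r}$ for $t\ge0$. After normalisation, the factor in front of the bracket is a symbol of size $n^{\alpha+1/2}$. This proves (10) on $[0,\pi/2]$. Exchanging $\alpha$ and $\beta$ gives the other half.

Now let $h\in\mathcal H^\tau$, fix $0<\eta<1$, and let $Q$ be the best uniform approximation of $h$ of degree at most $m=\lfloor n^{1-\eta}\rfloor$. For large $n$ it is positive. Let $(q_k)$ be the orthonormal polynomials of $Q\omega$.

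**Lemma 3.2.** *For $n/4\le k\le4n$, the representation (10) holds for $q_k$, with another symbol of size $W(x)$. Up to $O(n^{-A})$, the ratio of consecutive leading coefficients of the $q_k$ is a symbol of size $1$.*

*Proof.* We construct a smooth interpolation in $k$ of the Jacobi coefficients of $q_k$.

*The limiting operator.* Let $X$ be the Hölder space $C^{\eta'}(\mathbb T)$, with $0<\eta'<\min(\tau,\eta/2)$. The projection $\mathcal P_-$ onto the frequencies $l\le0$ is bounded on $X$, by Privalov's theorem. Write $\log h(\cos t)=G_-+G_+$, where $G_-$ is the part with frequencies $l\le0$. The operator $F\mapsto\mathcal P_-(h(\cos t)F)$ is invertible on $\mathcal P_-X$, with inverse $F\mapsto e^{-G_-}\mathcal P_-(e^{-G_+}F)$. Moreover $Q(\cos t)\to h(\cos t)$ in $X$, by Bernstein's inequality and a dyadic decomposition.

*Complex degrees.* We have $xP_k=\mathsf a(k+1)P_{k+1}+\mathsf b(k)P_k+\mathsf a(k)P_{k-1}$. The explicit formulas show that $\mathsf a,\mathsf b$ are analytic near infinity, with $\mathsf a(\zeta)-\frac12$ and $\mathsf b(\zeta)$ both $O(|\zeta|^{-2})$. Take a smooth $\chi$ supported in $(-1/8,1/8)$ and equal to $1$ on $[-1/16,1/16]$. For complex $\zeta$ within $n/16$ of $[n/4,4n]$, define
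$$\mathcal J_\zeta e^{ilt}=\mathsf a_{l+1}e^{i(l+1)t}+\mathsf b_le^{ilt}+\mathsf a_le^{i(l-1)t},$$
$$\mathsf a_l=\tfrac12+\chi(l/n)\big(\mathsf a(\zeta+l)-\tfrac12\big),\qquad\mathsf b_l=\chi(l/n)\,\mathsf b(\zeta+l).$$
Let $\mathcal J_\infty$ be multiplication by $\cos t$. By (9), a compactly supported symbol of size $H$ is a Fourier multiplier whose kernel has $\mathbb L_1$ norm $O(H)$. Hence $\|\mathcal J_\zeta-\mathcal J_\infty\|\le Cn^{-2}$, on $X$ and on $\mathbb L_2(\mathbb T)$.

On the ellipse $z=\cos(u+i/m)$ we have $|Q(z)|\le e\|Q\|_\infty$. The distance $\operatorname{dist}(z)$ to $[-1,1]$ is of order $m^{-1}(|\sin u|+m^{-1})$, so $\oint\operatorname{dist}(z)^{-2}|dz|\le Cm^2\log m$. On both spaces,
$$\|(z-\mathcal J_\infty)^{-1}\|\le Cm^{2\eta'}/\operatorname{dist}(z)=o(n^2)$$
on and outside the ellipse. The resolvent identity and Cauchy's formula give
$$\|Q(\mathcal J_\zeta)-Q(\mathcal J_\infty)\|\le Cn^{-2}m^{2+4\eta'}\log m\longrightarrow0.$$

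So, for large $n$, the equation $\mathcal P_-Q(\mathcal J_\zeta)\mathbf v(\zeta)=1$ has a unique solution in $\mathcal P_-X$, which is uniformly bounded and analytic in $\zeta$. Cauchy's estimates give $\|\partial_\zeta^r\mathbf v\|_\infty\le C_rn^{-r}$ on $[n/4,4n]$. For real $\zeta$, the operator $Q(\mathcal J_\zeta)$ is self-adjoint on $\mathbb L_2(\mathbb T)$, with spectrum in a fixed interval $[c_1,C_1]\subset(0,\infty)$. We choose this interval to contain the range of $Q$ as well. The Fourier coefficients $\mathbf v_l(\zeta)$ are then real, and $\mathbf v_0(\zeta)\ge1/C_1$.

*Identification.* Let $\mathcal P_k$ be the orthogonal projection of $\mathbb L_2(\omega)$ onto $\Pi_k$, and let $\tilde q_k\in\Pi_k$ solve $\mathcal P_k(Q\tilde q_k)=P_k$. Then $\tilde q_k$ is orthogonal to $\Pi_{k-1}$ for the weight $Q\omega$. Its squared norm for that weight equals its coefficient on $P_k$.

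The two series
$$\tilde q_k=C_1^{-1}\sum_{r\ge0}(I-C_1^{-1}\mathcal P_kQ)^rP_k,\qquad\mathbf v(k)=C_1^{-1}\sum_{r\ge0}\big(I-C_1^{-1}\mathcal P_-Q(\mathcal J_k)\big)^r1$$
converge geometrically in their $\mathbb L_2$ spaces. Under $P_{k+l}\leftrightarrow e^{ilt}$, their terms agree for $r\le n/(32m)$, since these involve only indices where $\chi=1$. The remaining terms sum to $O(e^{-cn^\eta})$. By (5), uniformly on $[-1,1]$,
$$q_k=\mathbf v_0(k)^{-1/2}\sum_{l\le0}\chi(l/n)\mathbf v_l(k)P_{k+l}+O(n^{-A}).$$

Inserting (10), we obtain the function
$$B_\theta(k)=\mathbf v_0(k)^{-1/2}\sum_l\chi(l/n)B_\theta^0(k+l)\,\mathbf v_l(k)e^{il\theta}.$$
The sum is a Fourier multiplier applied to $\mathbf v(k)$ and evaluated at $\theta$. The multiplier bound above and Leibniz's rule show that $B_\theta$ is a symbol of size $W(x)$. Finally, the ratio of the leading coefficients of $q_k$ and $q_{k+1}$ is $\mathsf a(k+1)(\mathbf v_0(k)/\mathbf v_0(k+1))^{1/2}+O(n^{-A})$. $\square$

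Let $S_k^Q$ and $M_j^Q$ be the kernels associated with $Q\omega$. Each of the four frequencies $u=\pm\theta\pm\phi$ satisfies $|u|_{\mathbb T}\ge d$. By Lemma 3.2 and (9),
$$|M_j^Q(x,y)|\le CnW(x)W(y)(1+nd)^{-A}.\tag{11}$$
Put $F(u)=n/(1+n|u|_{\mathbb T})$.

**Lemma 3.3.** *For $0.4n\le k\le3n$,*
$$S_k^Q(x,y)=\sum_{u=\pm\theta\pm\phi}e^{iku}B_u(k)+O(n^{-A}),\qquad B_u\text{ of size }W(x)W(y)F(u).$$

*Proof.* Take a smooth $\chi_1$ equal to $1$ below $0.3$ and to $0$ above $0.4$. Then
$$S_k^Q(x,y)=V+\sum_{l\le k}(1-\chi_1(l/n))q_l(x)q_l(y),\qquad V=\sum_l\chi_1(l/n)q_l(x)q_l(y).$$
Up to $O(n^{-A})$, the sum following $V$ consists of four terms $e^{iku}\sum_{l\ge0}e^{-ilu}B(k-l)$, where $B$ has size $W(x)W(y)$ and vanishes below $0.3n$. Abel summation, applied to $B$ and its derivatives, shows that they have the required form.

We claim that $|V|\le CnW(x)W(y)(1+nd)^{-A-1}$. For $nd\le1$ this follows from (3). Otherwise, write
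$$V=\sum_l\big(\chi_1(l/n)-\chi_1((l+1)/n)\big)S_l^Q(x,y)$$
and use the Christoffel–Darboux formula. Suppose that $\theta+\phi\le\pi$. The denominator satisfies $|x-y|\ge cd(\theta+\phi)$. Apart from the ratio of leading coefficients, the numerator is
$$(q_{l+1}-q_l)(x)\,q_l(y)-q_l(x)\,(q_{l+1}-q_l)(y).$$
Its symbols have size $(\theta+\phi)W(x)W(y)$, so (9) proves the claim. If $\theta+\phi>\pi$, use $q_{l+1}+q_l$ and $2\pi-\theta-\phi$ instead.

By the claim, $k\mapsto e^{-ik(\theta-\phi)}V$ is a symbol of size $W(x)W(y)F(\theta-\phi)$. We include it in $B_{\theta-\phi}$. $\square$

**3.3. The high frequencies: multiple reflections.** Put $w_k=a(k/n)-a((k+1)/n)$, a compactly supported symbol of size $1/n$. For bounded $g$, with $x_0=x$ and $x_{r+1}=y$, define
$$I_r[g](x,y)=\sum_kw_k\int\prod_{i=0}^rS_k^Q(x_i,x_{i+1})\prod_{i=1}^r(gQ\omega)(x_i)\,dx_i.$$

**Lemma 3.4.** *Fix $c_0>0$ and suppose $\|g\|_\infty\le n^{-c_0}$. For some $L$ depending on $A$, $c_0$ and $\alpha$, the needlet kernel of $(1+g)Q\omega$ equals*
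$$M_j^Q+\sum_{r=1}^L(-1)^rI_r[g]+O(n^{-A}).$$
*For each fixed $r\ge1$,*
$$|I_r[g](x,y)|\le C(\|g\|_\infty\log n)^r\,\frac{nW(x)W(y)}{(1+nd)^2}+O(n^{-A}).\tag{12}$$

*Proof.* The matrix of the reproducing kernel of $\Pi_k$ in the basis $(q_l)$ is the inverse of the Gram matrix. The latter differs from the identity by at most $\|g\|_\infty$ in operator norm. Expand the inverse in a Neumann series. By (3), stopping at order $L$ leaves an error $O(n^{D-c_0L})$ in the kernel. Summing against $w_k$ gives the expansion.

To prove (12), write $x_i=\cos t_i$ and apply Lemma 3.3 to every factor. At each intermediate point, the two factors $W(x_i)$ are absorbed by the measure, by (3). Sum over $k$ using (9), and put $G(u)=(1+n|u|_{\mathbb T})^{-2}$. It remains to show, for each choice of signs in $u_i=\pm t_i\pm t_{i+1}$, that
$$\int_{[0,\pi]^r}G(u_0+\dots+u_r)\prod_{i=0}^rF(u_i)\,dt_1\cdots dt_r\le C(\log n)^r\,nG(d).\tag{13}$$

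Change the signs of $t_1,\dots,t_{r+1}$ successively, so that each $u_i$ becomes $\pm(t_{i+1}-t_i)$, and extend the integral to $\mathbb T^r$. The increments $t_{i+1}-t_i$ add up to $u_*=\pm\phi-\theta$, and $|u_*|_{\mathbb T}\ge d$. Note that $F*F\le C(\log n)F$.

If all the increments carry the same sign, the integral is at most $C(\log n)^rF(u_*)G(u_*)$, which is sufficient. Otherwise, let $u$ be the sum of the increments carrying a plus sign. The integral is at most
$$C(\log n)^{r-1}\int_{\mathbb T}F(u)F(u_*-u)G(2u-u_*)\,du.$$
Where $|2u-u_*|_{\mathbb T}\le|u_*|_{\mathbb T}/2$, both $|u|_{\mathbb T}$ and $|u_*-u|_{\mathbb T}$ are at least $|u_*|_{\mathbb T}/4$. This region contributes at most $CF(u_*)^2\int G\le CnG(u_*)$ to the last integral. The other region contributes at most $CG(u_*)(F*F)(u_*)\le C(\log n)\,nG(u_*)$. This proves (13). $\square$

*Proof of (2).* Take $g=h/Q-1$, so that $\|g\|_\infty\le Cn^{-\tau(1-\eta)}$. Choose $\eta$ with $\tau(1-\eta)>\tau'$, and combine (11) with Lemma 3.4. $\square$

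The last assertion of Theorem 3.1 is proved in Section 4.1.

**Corollary 3.5.** *If $h\in\mathcal H^\tau$, $1<p<\infty$ and $|\delta|<\rho$, the operators $M_j$ are uniformly bounded on $\mathbb L_p$.*

*Proof.* By duality, assume $p\ge2$. Choose $\max(0,\delta-3/2)<\tau'<\tau$. Put
$$X=1+n\min(\theta,\pi-\theta),\qquad Y=nd,\qquad b=(\alpha+\tfrac12)(1-\tfrac2p).$$
Then $W(x)/W(y)\le C(1+Y/X)^{\alpha+1/2}$. Transfer $M_j$ isometrically to Lebesgue measure in the variable $n\theta$. By (2) and (3), its kernel is at most
$$C(1+Y/X)^b(1+Y)^{-2-\tau'}.$$
The part $Y\le X$ is dominated by an integrable convolution kernel. For the part $Y>X$, note that $b-2+1/p'=\delta-3/2<\tau'$, where $p'$ is the conjugate exponent. Its $\mathbb L_{p'}$ norm in the second variable is therefore at most $CX^{-1-1/p-\tau'}$. This function belongs to $\mathbb L_p(1,\infty)$, and Hölder's inequality concludes. $\square$

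## 4. A weight for which NEED-VD loses $\Delta$ derivatives

**4.1. The echo.** Fix $c_*\in(1/2,2)$ with $a'(c_*)\ne0$, and put $N=\lfloor c_*n\rfloor$. Let $T_{2N}(\cos t)=\cos2Nt$. Sections 3.2 and 3.3 apply to any fixed polynomial $Q>0$, since it is eventually its own best approximation.

**Lemma 4.1.** *For a fixed polynomial $Q>0$ on $[-1,1]$ and all large $n$,*
$$\int_0^{1/2}|I_1[T_{2N}](1,y)|\,dy\ge c_Q\,n^{\alpha-1/2}.$$

*Proof.* Put $v(t)=(Q\omega)(\cos t)\sin t$. We use the following asymptotics for a Jacobi weight multiplied by a fixed positive analytic factor (Kuijlaars et al. [6]). For a smooth function $\vartheta$, and locally uniformly in $(0,\pi)$,
$$q_k(\cos t)=\sqrt{2/(\pi v(t))}\,\cos(kt+\vartheta(t))+O(1/k).$$
Also $q_k(1)=C_Qk^{\alpha+1/2}(1+O(1/k))$ with $C_Q>0$, and the ratio of the leading coefficients of $q_k$ and $q_{k+1}$ is $\frac12+O(1/k)$.

Let $\phi\in[\pi/3,\pi/2]$. We must evaluate
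$$I_1=\sum_kw_k\int_0^\pi S_k^Q(1,\cos t)\,S_k^Q(\cos t,\cos\phi)\cos(2Nt)\,v(t)\,dt.$$
By Lemma 3.3, the frequencies in $k$ are $\pm\phi$ and $\pm2t\pm\phi$. They vanish modulo $2\pi$ only at
$$t_-=\phi/2,\qquad t_+=\pi-\phi/2.$$
Fix a small $\ell>0$. By (9), at a cost $O_\ell(n^{-A})$ we may insert a smooth cut-off in $t$, equal to $1$ within $\ell$ of these two points and supported within $2\ell$ of them.

Put $\Theta(t)=(k+\frac12)t+\vartheta(t)$. On the support of the cut-off, the Christoffel–Darboux formula gives
$$S_k^Q(1,\cos t)=q_k(1)\Big[\sqrt{\frac2{\pi v(t)}}\,\frac{\sin\Theta(t)}{2\sin(t/2)}+O(1/n)\Big],$$
$$S_k^Q(\cos t,\cos\phi)=\frac1{2\pi\sqrt{v(t)v(\phi)}}\sum_\pm\frac{\sin(\Theta(t)\pm\Theta(\phi))}{\sin((t\pm\phi)/2)}+O(1/n).$$
The error terms contribute $O(\ell n^{\alpha-1/2})$ to $I_1$, with a constant independent of $\ell$. The product of the main terms with $v(t)$ is
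$$\frac{q_k(1)}{8\pi}\sqrt{\frac2{\pi v(\phi)}}\ \sum_\pm\frac{\cos\Theta(\phi)-\cos(2\Theta(t)\pm\Theta(\phi))}{\sin(t/2)\sin((t\pm\phi)/2)}.$$

Multiply by $\cos2Nt$ and integrate against the cut-off. Integration by parts in $t$ makes all terms negligible except those with phase
$$2\Theta(t)\pm\Theta(\phi)-2Nt=(k-N)(2t\pm\phi)\pm N\phi+\vartheta_\pm(t,\phi),$$
where $\vartheta_\pm=t\pm\phi/2+2\vartheta(t)\pm\vartheta(\phi)$. Their integrals decrease faster than any power of $|k-N|$. Moreover
$$w_kq_k(1)=w_Nq_N(1)+O\big(n^{\alpha-3/2}(1+|k-N|)\big).$$
We may thus replace $w_kq_k(1)$ by $w_Nq_N(1)$ and sum over all integers $k$. By Poisson's formula, $\sum_le^{il(2t\pm\phi)}$ is, on $(0,\pi)$, $\pi$ times the Dirac mass at $t_\pm$. Letting $n\to\infty$ and then $\ell\to0$, we obtain, uniformly in $\phi$,
$$I_1=\frac{w_Nq_N(1)}{16}\sqrt{\frac2{\pi v(\phi)}}\Big[\frac{\cos(N\phi-\vartheta_-(t_-,\phi))}{\sin^2(\phi/4)}-\frac{\cos(N\phi+\vartheta_+(t_+,\phi))}{\cos^2(\phi/4)}\Big]+o(n^{\alpha-1/2}).$$

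Since $a'(c_*)\ne0$, we have $|w_N|q_N(1)\asymp n^{\alpha-1/2}$. The modulus of the first cosine has asymptotic mean $2/\pi$, while $\tan^2(\phi/4)<1/5$. So the integral of the modulus of the bracket stays bounded away from zero. $\square$

We now choose the integers $n_i=2^{j_i}$ in (1), with $N_i=\lfloor c_*n_i\rfloor$, $n_1^{-\tau}\le1/2$ and $n_{i+1}\ge n_i^2$. Let $Q_{i-1}$ be the product of the first $i-1$ factors. Whatever the later choices,
$$h=Q_{i-1}\big(1+n_i^{-\tau}T_{2N_i}+g_i\big),\qquad\|g_i\|_\infty\le Cn_i^{-2\tau},$$
with an absolute constant $C$. By (11), Lemma 3.4 and the linearity of $I_1$, for $0\le y\le1/2$,
$$M_{j_i}(1,y)=-n_i^{-\tau}I_1[T_{2N_i}](1,y)+O\big(n_i^{\alpha-1/2-2\tau}\log^2n_i\big).$$
The constants depend on $Q_{i-1}$, but not on $n_i$ or on the later choices. Note that $\alpha-\frac12-\tau=\frac D2-\rho$. By Lemma 4.1, choosing each $n_i$ large enough ensures
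$$\int_0^{1/2}|M_{j_i}(1,y)|\,dy\ge n_i^{D/2-\rho-1/i}.\tag{14}$$

The product (1) is continuous and positive. For $8n_{i-1}\le k<8n_i$ we have $Q_{i-1}\in\Pi_k$, so $E_k(h)_\infty\le Cn_i^{-\tau}\le Ck^{-\tau}$. Thus $h\in\mathcal H^\tau$.

Decay of order $k$ would bound the left side of (14) by $Cn_i^{\alpha+3/2-k}$. This is impossible for $k>\tau+2$, which completes the proof of Theorem 3.1.

**4.2. The cost of a large coefficient.** In a redundant frame, the errors made on different coefficients could cancel. The next proposition excludes this, using the monotonicity of thresholding and Stein's identity [11]. For $n\ge8$, put
$$\tilde U=U_{2n}-U_{n/8}.$$
The polynomial $\tilde U(x,\cdot)$ is orthogonal to $\Pi_{n/8}$, and $\tilde U\psi_{j\xi}=\psi_{j\xi}$.

**Proposition 4.2.** *Let $h\asymp1$ and $1<p<\infty$. For every $f\in\mathbb L_p$ and every sufficiently large $j\le J$,*
$$\mathbb E\|\hat f-f\|_p^p\ge c\,(\varepsilon n^\nu)^p\sum_{\xi\in\mathbb Z_j}\lambda_\xi^{1-p/2}\,I\{|\beta_{j\xi}|\ge\kappa t_\varepsilon\sigma_j\}.$$

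*Proof.* Fix a node $\xi$ counted in the sum, and put
$$\varphi_\xi=\sqrt{\lambda_\xi}\,\tilde U(\xi,\cdot),\qquad Z=\sum_kb_k\langle\varphi_\xi,e_k\rangle Z_k.$$
Since $\|\varphi_\xi\|_2\le C$ and $\varphi_\xi\perp\Pi_{n/8}$, the gaussian variable $Z$ has standard deviation $O(n^{-\nu})$. Its covariance with any $\hat\beta_{j'\xi'}$ is $\varepsilon\langle\varphi_\xi,\psi_{j'\xi'}\rangle$.

The distributional derivative of $t\mapsto tI\{|t|\ge T\}$ is $I\{|t|\ge T\}$ plus two positive point masses. Gaussian integration by parts therefore gives
$$\mathbb E\big[\langle\hat f-f,\varphi_\xi\rangle Z\big]\ge\varepsilon\sum_{j'\le J}\sum_{\xi'}\mathbb P\big(|\hat\beta_{j'\xi'}|\ge\kappa t_\varepsilon\sigma_{j'}\big)\,\langle\varphi_\xi,\psi_{j'\xi'}\rangle^2.$$
All terms are nonnegative, and we keep only $(j',\xi')=(j,\xi)$. Its probability is at least $1/2$, and $\langle\varphi_\xi,\psi_{j\xi}\rangle=\lambda_\xi M_j(\xi,\xi)\ge c$ by (8). Hölder's inequality yields
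$$\mathbb E|\langle\hat f-f,\varphi_\xi\rangle|^p\ge c(\varepsilon n^\nu)^p.$$
To conclude, use (6) and the boundedness of $\tilde U$:
$$\sum_\xi\lambda_\xi^{1-p/2}|\langle\hat f-f,\varphi_\xi\rangle|^p=\sum_\xi\lambda_\xi|\tilde U(\hat f-f)(\xi)|^p\le C\|\hat f-f\|_p^p.\qquad\square$$

**4.3. Proof of Theorem 2.2.** We work along $j=j_i$ and fix a small $\eta>0$. Any polynomial of degree at most $6n$ and $\mathbb L_p$ norm at most $cn^{-s}$ belongs to $B_p^s$.

We need one consequence of the quadrature formula. If $\|f_0\|_2\le n^C$, and $\Psi$ is a uniformly bounded polynomial of degree at most $n^{1-\eta}$, then
$$\|\Psi M_jf_0\|_2^2=\sum_\xi\Psi(\xi)^2\langle f_0,\psi_{j\xi}\rangle^2+O(n^{-A}).\tag{15}$$
Indeed, $a$ vanishes to infinite order at $2$, so the terms of $M_jf_0$ of degree at least $2n-n^{1-\eta}$ are negligible. Once they are removed, the quadrature is exact.

*The case $\delta>\rho$.* Let $f_0=U_{2n}(\operatorname{sign}M_j(1,\cdot))$. Then $f_0\in\Pi_{6n}$ and $\|f_0\|_\infty\le C$. Since $M_jU_{2n}=M_j$, (14) gives
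$$M_jf_0(1)=\|M_j(1,\cdot)\|_1\ge n^{D/2-\rho-o(1)}.$$
Take $\Psi=\Phi_m(1,\cdot)$ with $m=\lfloor n^{1-\eta}\rfloor$. By (5), the left side of (15) is at least $n^{-2\rho-o(1)}$. The nodes with $d(1,\xi)>n^{2\eta-1}$ contribute a negligible amount to the right side, and there are $O(n^{2\eta})$ other nodes. So, for large $i$, one of these satisfies
$$|\langle f_0,\psi_{j\xi}\rangle|\ge n^{-\rho-2\eta},\qquad\lambda_\xi\le Cn^{-D(1-2\eta)}.$$

Take $f=cn^{-s}f_0\in B_p^s$ and $\varepsilon=n^{-(s+\rho+\nu+3\eta)}$. For large $i$, we have $j\le J$ and $|\beta_{j\xi}|\ge\kappa t_\varepsilon\sigma_j$. Proposition 4.2 gives
$$R_\varepsilon(\hat f)\ge c\,\varepsilon\,n^{\nu+\delta(1-2\eta)}.$$
As $\eta\to0$, the exponent of $\varepsilon$ in this bound tends to
$$\frac{s+\rho-\delta}{s+\rho+\nu}=\frac{s-\Delta}{s-\Delta+\nu+\delta}.$$
This is $\mu(s-\Delta)$ if $s\ge\Delta$, and it is negative if $s<\Delta$. Both assertions follow for $p>2$.

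*The case $\delta<-\rho$.* Let $f_0=U_{2n}(1,\cdot)$. Then $\|f_0\|_p\le Cn^{D(1-1/p)}=Cn^{D/2+\delta}$ and $M_jf_0=M_j(1,\cdot)$. Take a smooth function equal to $1$ on $[0,1/2]$ and supported in $[-3/4,3/4]$. Let $\Psi$ approximate it within $O(n^{-A})$, with degree at most $\sqrt n$. By (14) and (15),
$$\sum_{|\xi|\le3/4}\langle f_0,\psi_{j\xi}\rangle^2\ge n^{D-2\rho-o(1)}.$$
There are at most $2n$ terms. For these nodes $\lambda_\xi\asymp1/n$, and by (2) each term is at most $n^{D-2\rho-1+o(1)}$. Hence, for large $i$, at least $n^{1-\eta}$ of them satisfy
$$|\langle f_0,\psi_{j\xi}\rangle|\ge n^{D/2-\rho-1/2-\eta}.$$

Take $f=cn^{-s-D/2-\delta}f_0\in B_p^s$. Its coefficients at these nodes have modulus at least $cn^{-(s-\Delta)-1/2-\eta}$. Put $\varepsilon=n^{-(s-\Delta+\nu+1/2+2\eta)}$. For large $i$ these coefficients exceed the threshold, and $j\le J$ because $s\ge\Delta$. Proposition 4.2 gives
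$$R_\varepsilon(\hat f)\ge c\,\varepsilon\,n^{\nu+1/2-\eta/p}.$$
The exponent of $\varepsilon$ tends to $\mu(s-\Delta)$ as $\eta\to0$. $\square$

## 5. Appendix I: Proof of Theorem 2.1

Let $p_0$ lie between $2$ and $p$, with $|\delta(p_0)|<\rho$. The operator $M_j$ annihilates $\Pi_{\lfloor n/2\rfloor}$. Corollary 3.5 and (6) give the first inequality below, and their version for the conjugate exponent gives the second by duality:
$$\sum_\xi\lambda_\xi^{1-p_0/2}|\beta_{j\xi}|^{p_0}\le CE_{\lfloor n/2\rfloor}(f)_{p_0}^{p_0},\qquad\Big\|\sum_\xi u_\xi\psi_{j\xi}\Big\|_{p_0}^{p_0}\le C\sum_\xi\lambda_\xi^{1-p_0/2}|u_\xi|^{p_0}.\tag{16}$$

For $0\le j\le J$, let $u_{j\xi}$ be the error of the thresholded coefficient. Write $T=\kappa t_\varepsilon\sigma_j$ and $z=\hat\beta_{j\xi}-\beta_{j\xi}$. The gaussian variable $z$ has standard deviation $O(\varepsilon n^\nu)$. We always have $|u_{j\xi}|\le T+|z|$. If $|\beta_{j\xi}|\le T/2$, we also have $|u_{j\xi}|\le|\beta_{j\xi}|+|z|I\{|z|\ge T/2\}$. With $r=\max(p,2)$, it follows that
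$$(\mathbb E|u_{j\xi}|^r)^{1/r}\le C\min(|\beta_{j\xi}|,t_\varepsilon n^\nu)+C\varepsilon^{1+c\kappa^2}n^\nu.$$

Put $\mathcal E_j=\sum_\xi u_{j\xi}\psi_{j\xi}$. If $\delta(p_0)\ne1/2$, then (16), (7) and Minkowski's inequality give
$$(\mathbb E\|\mathcal E_j\|_{p_0}^r)^{1/r}\le C\min\big(E_{\lfloor n/2\rfloor}(f)_{p_0},\ t_\varepsilon n^{\nu+\bar\delta(p_0)}\big)+C\varepsilon^{1+c\kappa^2}n^{\nu+\bar\delta(p_0)}.$$
We distinguish three cases, with $\eta>0$ small.

- If $|\delta|<\rho$, take $p_0=p$ and $s'=s$.
- If $\delta\ge\rho$, take $\delta(p_0)=\rho-\eta$ and $s'=s-\Delta-\eta$. Then $E_k(f)_{p_0}\le CE_k(f)_p$, and (5) gives $\|\mathcal E_j\|_p\le Cn^{\Delta+\eta}\|\mathcal E_j\|_{p_0}$.
- If $\delta\le-\rho$, take $\delta(p_0)=-\rho+\eta$ and $s'=s-\Delta-\eta$. Then $\|\mathcal E_j\|_p\le C\|\mathcal E_j\|_{p_0}$. Applying (5) to dyadic differences of best approximations gives $E_k(f)_{p_0}\le C(1+k)^{-s'}$.

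In every case with $\delta\ne1/2$,
$$(\mathbb E\|\mathcal E_j\|_p^p)^{1/p}\le C\min(n^{-s'},t_\varepsilon n^{\nu+\bar\delta})+C\varepsilon^{1+c\kappa^2}n^{\nu+\bar\delta}.$$
The first terms form two geometric series, with sum $O(t_\varepsilon^{\mu(s')})$. For $\kappa$ large, the second terms sum over $j\le J$ to $O(\varepsilon)$. The level $-1$ contributes $O(t_\varepsilon)$.

The same inequalities give $\|M_j^2f\|_p\le Cn^{-s'}$ for all $j$. The needlet expansion therefore converges in $\mathbb L_p$, and its sum is $f$ since it has the same coefficients on $(e_k)$. The levels above $J$ contribute $O(2^{-Js'})=O(t_\varepsilon^{\mu(s')})$.

When $\delta=1/2$, (7) adds a factor at most $CJ^{1/p}$. $\square$

## 6. Appendix II: Proof of Proposition 2.3

*Upper bound.* Fix a large $A$ in the definition of $U_m$. Put $G_0=U_1$, $G_j=U_n-U_{n/2}$ for $j\ge1$, and $H_j=U_{3n}$. Then $f=\sum_jH_jG_jf$ in $\mathbb L_p$. The Gauss quadrature with $8n$ nodes gives
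$$H_jG_jf=\sum_\xi\big\langle f,\sqrt{\lambda_\xi}\,G_j(\cdot,\xi)\big\rangle\,\sqrt{\lambda_\xi}\,H_j(\cdot,\xi).$$
Estimate and threshold these coefficients as in Section 1.2. The analysing functions have bounded $\mathbb L_2$ norm and degree $O(n)$, so the noise has standard deviation $O(\varepsilon n^\nu)$.

The symmetric operators $G_j$ and $H_j$ are uniformly bounded on every $\mathbb L_p$, and $G_j$ annihilates $\Pi_{n/2}$ for $j\ge1$. Thus (16) holds for this system, for $j\ge1$, with $p_0=p$. The level $0$ contributes $O(t_\varepsilon)$, and the rest of Appendix I applies unchanged.

*Lower bound.* We use the two-point and Fano bounds of [13, Chapter 2]. If $f-f'\perp\Pi_{n/8}$, the Kullback divergence between the corresponding observations is at most $C\varepsilon^{-2}n^{-2\nu}\|f-f'\|_2^2$. Also $\tilde U(x,x)\asymp nW(x)^2$, by (8).

Suppose that $\delta\ge1/2$. By (4) and (5), $\|\tilde U(1,\cdot)\|_p\asymp n^{D/2+\delta}$ and $\|\tilde U(1,\cdot)\|_2\asymp n^{D/2}$. Take $n\asymp\varepsilon^{-1/(s+\nu+\delta)}$. The functions $0$ and $cn^{-s-D/2-\delta}\tilde U(1,\cdot)$ belong to $B^s_p$, are at distance of order $n^{-s}$, and have bounded divergence. This gives the lower bound.

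Suppose that $\delta<1/2$, and take $n\asymp\varepsilon^{-1/(s+\nu+1/2)}$. Choose points $x_l$ in $[-1/2,1/2]$ with spacing $L/n$, where $L$ is a large constant. For $\iota_l\in\{0,1\}$, put
$$f_\iota=c_0n^{-s-1}\sum_l\iota_l\tilde U(x_l,\cdot).$$
By (4), $\|f_\iota\|_\infty\le Cc_0n^{-s}$. So $f_\iota\in B_p^s$ for small $c_0$, and all divergences are at most $Cc_0^2n$. For $L$ large, (4) also gives $|f_\iota(x_l)-f_{\iota'}(x_l)|\ge cc_0n^{-s}$ whenever $\iota_l\ne\iota'_l$.

The proof of (6) applies to the points $x_l$ with weights $1/n$. The Varshamov–Gilbert lemma therefore provides $e^{cn}$ functions $f_\iota$ with mutual $\mathbb L_p$ distances at least $cc_0n^{-s}$. For $c_0$ small, Fano's lemma gives a risk of order at least $n^{-s}\asymp\varepsilon^{\mu(s)}$. $\square$

## References

[1] V. M. Badkov. Convergence in the mean and almost everywhere of Fourier series in polynomials orthogonal on an interval. *Math. USSR Sbornik*, 24:223–256, 1974.

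[2] T. Coulhon, G. Kerkyacharian, and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.*, 18:995–1066, 2012.

[3] S. Denisov. The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. arXiv:1611.00267.

[4] C. L. Frenzen and R. Wong. A uniform asymptotic expansion of the Jacobi polynomials with error bounds. *Canad. J. Math.*, 37:979–1007, 1985.

[5] G. Kerkyacharian, P. Petrushev, D. Picard, and T. Willer. Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.*, 1:30–76, 2007.

[6] A. B. J. Kuijlaars, K. T.-R. McLaughlin, W. Van Assche, and M. Vanlessen. The Riemann–Hilbert approach to strong asymptotics for orthogonal polynomials on $[-1,1]$. *Adv. Math.*, 188:337–398, 2004.

[7] H. N. Mhaskar and J. Prestin. Polynomial operators for spectral approximation of piecewise analytic functions. *Appl. Comput. Harmon. Anal.*, 26:121–142, 2009.

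[8] P. Nevai. Orthogonal polynomials. *Mem. Amer. Math. Soc.*, 18(213), 1979.

[9] P. Petrushev and Y. Xu. Localized polynomial frames on the interval with Jacobi weights. *J. Fourier Anal. Appl.*, 11:557–575, 2005.

[10] D. Picard and G. Kerkyacharian. Estimation in inverse problems and second-generation wavelets. In *Proceedings of the International Congress of Mathematicians, Madrid*, vol. III, 2006.

[11] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151, 1981.

[12] G. Szegő. *Orthogonal Polynomials*. Amer. Math. Soc., 4th edition, 1975.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] T. Willer. Optimal bounds for inverse problems with Jacobi-type eigenfunctions. *Statist. Sinica*, 19:785–800, 2009.
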